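# STABILITY OF KULLBACK-LEIBLER OPTIMAL SINGLE-INDEX AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The predictive density of a stationary series given $d$ lags is often replaced by its conditional density given one linear index, chosen under the Kullback-Leibler criterion. For a Gaussian series this gives the Yule-Walker autoregression, which is always stable. We show that the guarantee does not extend, and we give a replacement for it.

A finite-dimensional linear summary of the past with summable weights yields a stationary model for every integrable stationary series if and only if it obeys a linear recursion. For one index and finitely many lags, this leaves only a single lag. Optimising the index does not help. If a continuous innovation log-density is asymptotic to $-c|x|^\alpha$, with $\alpha\ge1$ and $\alpha\ne2$, then the optimal two-lag fit to some finite moving average diverges almost surely. For such a series, stationary single-index models that approach the optimal loss have long-run laws asymptotically singular to the true one.

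For any series with a positive density and finite mutual information, the joint law of response and index nevertheless determines a canonical stationary Markov model. It reproduces that law, never predicts worse than the single-index fit, and predicts strictly better when the fit diverges. We also give a sample version.

## 1 Introduction

Fitted time series models are run forward to produce forecast paths, scenarios and bootstrap samples. For these purposes a model of a stationary series should itself be stationary, even when it is misspecified. Linear theory guarantees this. The Yule-Walker autoregression of order $d$ is stable for every nondegenerate stationary series with finite variance, and it reproduces the first $d+1$ autocovariances (see Brockwell and Davis 1991). The nonparametric Markov model based on all $d$ lags is also stationary, but its estimation suffers from the curse of dimensionality.

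Single-index approximation lies between the two. Hall and Yao (2005) and Fan et al (2009) approximate the law of a response $Y$ given a vector $X$ by its law given $\theta^TX$, without assuming that the approximation is exact. Fan et al choose $\theta$ under the Kullback-Leibler (K-L) criterion. Rosemarin (2012) develops that method for strong mixing data, and proposes it as a nonlinear and non-Gaussian generalisation of standard time series models. Related work includes Park, Sriram and Yin (2010) on dimension reduction in time series, and Tsur, Goldfeld and Greenewald (2023) on the most informative projection. These papers concern estimation. We ask whether the object being estimated defines a stationary time series at all.

First, we determine which linear summaries of the past always do so. Among summaries of any finite dimension with summable weights, they are exactly those satisfying a recursion $S_{t+m}=AS_t+bZ_t$. For every other summary, arbitrarily rare outliers can make the fit explode.

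Second, we show that K-L optimality gives no protection, even for linear processes. If the $\varepsilon_t$ are independent logistic variables and

$$Z_t=7\varepsilon_t+3\varepsilon_{t-1}+7\varepsilon_{t-2}+3\varepsilon_{t-3}+7\varepsilon_{t-4}+3\varepsilon_{t-5}+7\varepsilon_{t-6},\tag{1}$$

then the optimal single-index autoregression on two lags tends to infinity almost surely. Within the family of innovation densities proportional to $\exp(-|x|^\alpha)$, $\alpha\ge1$, only the Gaussian is free of such examples. Trimming is no cure if it preserves consistency, because the trimmed models eventually spend almost all their time where the data are not.

Third, we show that stationarity can be restored at no predictive cost, using only the bivariate law on which the single-index fit is based.

Several ingredients have precedents. Linear predictors are known to lose their stability guarantee when lags are omitted (Brockwell, Dahlhaus and Trindade 2005) or when the squared loss is replaced (Knockaert 1992). The sufficiency of a recursion is a discrete-time form of the mimicking principle of Gyöngy (1986) and Brunick and Shreve (2013); our contribution is its necessity. Finite-horizon error growth in autoregressive learning has been studied recently by Jiang et al (2026), whereas our question concerns the long run. The repair follows Burg's maximum entropy principle (see Choi and Cover 1984). Its proof adapts the projection argument of Csiszár (1975) and Topsøe (1979), whose finite-alphabet Markov form appears in Csiszár, Cover and Choi (1987).

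Section 2 defines the fitted and repaired models, Section 3 states the results, and Section 4 gives examples. The theorems are proved in Appendix A, with the help of lemmas collected in Appendix B.

## 2 Model and Estimation

Let $\{Z_t\}_{t\in\mathbb Z}$ be strictly stationary. Put $Y=Z_0$ and $X=(Z_{-1},\dots,Z_{-d})^T$, and let $\mu$ be the law of $(Y,X)$. Let $\mathcal S$ be the set of laws on $\mathbb R^{d+1}$ whose first $d$ and last $d$ coordinates have the same distribution. Each $\nu\in\mathcal S$ defines a stationary Markov process of order $d$, and $\mu\in\mathcal S$.

For a transition density $q(y|x)$, write

$$K(\nu|q)=\mathrm{KL}(\nu\,\|\,\nu_X\otimes q),\qquad L(q)=K(\mu|q).$$

Thus $L(q)$ is the one-step K-L loss. For a unit vector $\theta$, let $p_\theta(y,u)$ be the density of $(Y,\theta^TX)$ and let $q_\theta(y|u)$ be the conditional density. We also regard $q_\theta$ as the transition density $q_\theta(y|\theta^Tx)$. With $I$ denoting mutual information, its loss is

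$$L(\theta)=I(Y;X)-I(Y;\theta^TX).$$

An orientation is *optimal* if it minimises $L(\theta)$. Any other density $q(y|\theta^Tx)$ with the same orientation satisfies

$$L(q)=L(\theta)+E\,\mathrm{KL}\big(q_\theta(\cdot|\theta^TX)\,\|\,q(\cdot|\theta^TX)\big).\tag{2}$$

The *fit* at $\theta$ is the process that draws $\widetilde Z_t$ from $q_\theta(\cdot|\theta^T\widetilde X_t)$, where $\widetilde X_t=(\widetilde Z_{t-1},\dots,\widetilde Z_{t-d})^T$. It depends only on the line through $\theta$, so we rescale $\theta$ when convenient. The fit *diverges* if $|\widetilde X_t|\to\infty$ almost surely from every initial state. Continuous versions of densities are used whenever they exist.

More generally, a *filter* is a sequence $\Theta=(\Theta_j)_{j\ge1}$ of vectors that span $\mathbb R^k$ and satisfy $\|\Theta\|=\sum_j|\Theta_j|<\infty$. When $E|Z_0|<\infty$, it defines the summary

$$S_t=\sum_{j\ge1}\Theta_jZ_{t-j}.$$

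The $\Theta$-fit draws each new value from the law of $Z_0$ given $S_0$, evaluated at the summary of its own past. When the filter has infinitely many nonzero terms, a stationary version of the fit is required to have a finite mean.

We call $\Theta$ *recursive* if there are an integer $m\ge1$, a matrix $A$ and a vector $b$ such that

$$\Theta_{jm}=A^{j-1}b\quad(j\ge1),\qquad\Theta_i=0\ \text{ if $m$ does not divide $i$}.\tag{3}$$

For $k=1$ these are geometric weights on equally spaced lags. For a finite filter, $A$ is nilpotent, and the summary is an invertible transform of $(Z_{t-m},\dots,Z_{t-km})$.

To define the repaired model, let

$$\mathcal M_\theta=\{\nu\in\mathcal S:\ \nu^\theta=p_\theta\},$$

where $\nu^\theta$ is the law of $(Y,\theta^TX)$ under $\nu$. We identify laws with their densities. The *completion* $\nu_\theta^*$ minimises $I(Y;X)$ over $\mathcal M_\theta$, and $q_\theta^*$ is its transition density. It depends on the series only through the bivariate density $p_\theta$.

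Now let $\widehat\theta$, $\widehat p(y,u)$ and $\widehat q(y|u)$ be any estimates of the orientation, the bivariate density and the conditional density, with $\widehat q$ continuous and positive. For a radius $r$ and a bound $M$, put

$$\mathcal C=\{\nu\in\mathcal S:\ \|\nu^{\widehat\theta}-\widehat p\|_1\le r,\ E_\nu|Y|\le M\},\qquad\widehat\nu=\arg\min_{\nu\in\mathcal C}K(\nu|\widehat q).\tag{4}$$

Here $\|\cdot\|_1$ is the total variation norm. The *estimated completion* is $\widehat\nu$, and $\widehat q^*$ is its transition density.

## 3 Stability Results

We use the following assumptions.

(A1) $\mu$ has a continuous, strictly positive density on $\mathbb R^{d+1}$ that decays faster than any power.

(A2) For a closed interval $\mathbb I$, possibly $\mathbb R$, $\mu$ is concentrated on $\mathbb I^{d+1}$ and has an almost everywhere positive density there. Also $I(Y;X)<\infty$.

(A3) The $\varepsilon_t$ are independent with common density $e^{-V}$, where $V$ is continuous and $V(x)/|x|^\alpha\to c\in(0,\infty)$ as $|x|\to\infty$, for some $\alpha\ge1$.

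(A4) The strong mixing coefficients of $Z$ decay geometrically, and $p_\theta$ has second derivatives bounded uniformly in $\theta$.

Under (A1), dominated convergence shows that $p_\theta$ and $q_\theta$ are positive and jointly continuous in $(\theta,y,u)$. It also shows that $L(\theta)$ is finite and continuous, so optimal orientations exist. Condition (A1) implies (A2). Under (A2), all laws and transition densities are taken on $\mathbb I$. Every nonzero finite moving average of innovations satisfying (A3) satisfies (A1).

The first theorem classifies the summaries that always give a stationary model.

**Theorem 1** *Let $\Theta$ be a filter.*

*(i) If $\Theta$ is recursive, then for every stationary $Z$ with finite mean, the $\Theta$-fit has a stationary version in which $(\widetilde Z_t,\widetilde S_t)$ has the law of $(Z_0,S_0)$.*

*(ii) If $\Theta$ is not recursive, there are $R>1$ and $\rho>0$ with the following property. For every $\delta>0$ there is a stationary, finitely dependent process $N$, with all moments finite and $P(N_0\ne0)\le\delta$, for which the next statement holds.*

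*Let $\|\Theta'-\Theta\|\le\rho$, and let $G$ be stationary, integrable and independent of $N$. Suppose that $(G_0,\sum_j\Theta_j'G_{-j})$ has a continuous, positive, exponentially decaying density. Then the $\Theta'$-fit to $Z=G+N$ has no stationary version. From every bounded past it satisfies, with positive probability,*

$$R^t/2\le\widetilde Z_t\le2R^t\quad\text{for all }t\ge1.$$

*If $\Theta'$ is finite, the fit diverges.*

*(iii) Let $G$ satisfy (A1) with an exponentially decaying density. Suppose that its optimal orientation is unique up to sign and has at least two nonzero coordinates. For every $\delta>0$, an independent process $N$ as in (ii) can be chosen so that $Z=G+N$ satisfies (A1), $\sup_\theta|L_Z(\theta)-L_G(\theta)|\le\delta$, and every optimal fit to $Z$ diverges.*

The outliers in Theorem 1 are constructed for the purpose. The next theorem needs no outliers.

**Theorem 2** *Let (A3) hold with $\alpha\ne2$, and let $d=2$. There is a finite moving average of the $\varepsilon_t$ for which every optimal fit diverges. For logistic innovations, (1) is such a moving average.*

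For Gaussian innovations, every optimal fit is the Yule-Walker autoregression. Hence Theorem 2 characterises the Gaussian among the densities proportional to $\exp(-|x|^\alpha)$, $\alpha\ge1$.

A fit can always be made stationary by altering it for large values of the index. The next theorem shows what happens when such alterations vanish in the limit. We write $d_{TV}=\frac12\|\cdot\|_1$, which has maximum value one.

**Theorem 3** *Let (A1) hold, and suppose that the fit at $\theta$ diverges. Let $q_n(y|x)$ be transition densities with*

$$E\|q_n(\cdot|X)-q_\theta(\cdot|\theta^TX)\|_1\to0,$$

*and let $\omega_n$ be any stationary law of the lag vector under $q_n$. Then*

$$d_{TV}(\omega_n,\mu_X)\to1.$$

*If every optimal fit diverges, the same conclusion holds for all single-index transition densities $q_n$ with $L(q_n)\to\min_\theta L(\theta)$.*

We now turn to the repair.

**Theorem 4** *Let (A2) hold, and fix any orientation $\theta$.*

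*(i) The completion exists and is unique. Its transition density has a positive version, for which the lag vector converges in total variation to stationarity from every initial state. Its stationary law of $(Y,\theta^TX)$ is $p_\theta$.*

*(ii) With $\Delta(\theta)=K(\nu_\theta^*|q_\theta)\ge0$,*

$$L(q_\theta^*)\le L(\theta)-\Delta(\theta).$$

*The same improvement holds for every $\nu\in\mathcal M_\theta$ with finite mutual information in place of $\mu$. No transition density guarantees a larger improvement over this class.*

*(iii) $\Delta(\theta)=0$ if and only if the fit has a stationary version that reproduces $p_\theta$. In that case the completion is that version. In particular, $\Delta(\theta)>0$ if the fit diverges.*

Thus the completion agrees with the Yule-Walker model for a Gaussian series at its optimal orientation. It also leaves a correctly specified single-index model unchanged. The last theorem concerns the estimated version.

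**Theorem 5** *Let (A2) hold. In (i)-(iii), suppose that $\mu\in\mathcal C$ and $L(\widehat q)<\infty$.*

*(i) The estimated completion exists, is unique, and converges to stationarity as in Theorem 4(i). Moreover,*

$$\|\widehat\nu^{\widehat\theta}-p_{\widehat\theta}\|_1\le2r,\qquad L(\widehat q^*)\le L(\widehat q)-K(\widehat\nu|\widehat q).$$

*(ii) If $\mathbb I\subset[-M,M]$ and $\|\widehat p-p_{\widehat\theta}\|_1<r$, then almost everywhere*

$$\widehat q^*(y|x)=\widehat q(y|\widehat\theta^Tx)\,e^{\varphi(y,\widehat\theta^Tx)}\,\frac{h(y,x_1,\dots,x_{d-1})}{\lambda\,h(x)},\tag{5}$$

*where $\lambda>0$, and $\varphi$ and $\log h$ are bounded.*

*(iii) Let (A1) hold. Along any sequence with $\widehat\theta\to\theta$, $L(\widehat q)\to L(\theta)$, $r\to0$ and $M$ bounded,*

$$\limsup L(\widehat q^*)\le L(\theta)-\Delta(\theta).$$

*(iv) Let (A1) and (A4) hold, and let $\widehat\theta$ be any estimator based on $n$ observations. Let $\widehat p$ be the kernel estimate of Lemma 10 at $\widehat\theta$. Take $M=1+n^{-1}\sum_{t\le n}|Z_t|$ and $r=n^{-1/3+\epsilon}$, where $\epsilon>0$. Then $P(\mu\in\mathcal C)\to1$.*

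The long-run error in (i) contains no factor depending on $d$ or on a mixing time. By (iv), it attains the usual bivariate exponent up to $\epsilon$, for every fixed $d$. We do not claim a rate for $\widehat q^*$ itself. Nor do we address the cost of solving (4), which is a convex problem over $(d+1)$-variate laws.

## 4 Examples

**Example 1.** Let $G$ be a causal Gaussian AR($d$) process with at least two nonzero coefficients, such as the AR(4) model simulated by Rosemarin (2012). Its loss $L_G(\theta)$ vanishes exactly at the coefficient direction. By Theorem 1(iii), changing an arbitrarily small fraction of its values makes every optimal fit diverge, while the optimal loss remains arbitrarily small. The changed series is still geometrically mixing, with a smooth density and all moments finite.

**Example 2.** For $0<|\lambda|<1$, the index $\sum_{j\ge1}\lambda^{j-1}Z_{t-j}$ gives a stationary model with the correct marginal law for every integrable stationary series. Its truncation after any $d\ge2$ lags loses this guarantee, however large $d$ is.

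**Example 3.** Bounded data show the same failure in another form. Condition the logistic innovations in (1) to lie in $[-n,n]$, and let $\theta_n$ be an optimal two-lag orientation for the resulting series.

The variance and entropy of the innovations converge to the logistic values. By the proof of Theorem 2, $\theta_n$ therefore eventually lies in a compact arc on which every fit to (1) diverges. The law of $(Y,X)$ converges in total variation. So along any subsequence on which $\theta_n$ converges, the fitted transition densities satisfy the hypothesis of Theorem 3.

Consequently, any stationary laws of the lag vector under these optimal fits are at total variation distance tending to one from the true laws.

## 5 Appendix A - Proofs of the Theorems

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Theorem 1.** (i) By (3), $S_{t+m}=AS_t+bZ_t$. Consider the Markov kernel that draws $y$ from the law of $Z_0$ given $S_0=x$, and then moves from $x$ to $Ax+by$. It preserves the law of $S_0$. Run independent stationary copies of this chain on the $m$ residue classes of $\mathbb Z$, obtaining $(\widetilde Z_t,\widetilde S_t)$.

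The vectors $A^jb$ tend to zero and span $\mathbb R^k$, so $A^j\to0$. Iterating the recursion gives $\widetilde S_t=\sum_j\Theta_j\widetilde Z_{t-j}$ almost surely. This is the required version.

(ii) The idea is to insert finite words that teach the fit one step of the path $R^t$, while none of their other positions has a summary that interferes with a later step.

*Step 1: choice of a word.* Put $\Theta_j=0$ for $j\le0$. Choose $R>1$ with $s=\sum_j\Theta_jR^{-j}\ne0$. For $w\in\ell^1(\mathbb Z)$, let $\sigma_t(w)=\sum_j\Theta_jw_{t-j}$, and set

$$\mathcal W=\{w:\ w_0=1,\ \sigma_0(w)=s\}.$$

This is a nonempty closed affine space of finite codimension.

We claim that $\sigma_t$ is not constant on $\mathcal W$ when $t\ne0$. Otherwise $\sigma_t(w)=A\sigma_0(w)+bw_0$ identically, for some $A$ and $b$. Equivalently,

$$\Theta_{j+t}=A\Theta_j+b\,1_{\{j=0\}}\qquad(j\in\mathbb Z).$$

For $t>0$ this is (3) with $m=t$, which is excluded. For $t<0$ the range of $A$ contains every $\Theta_i$, so $A$ is invertible. But $A$ then annihilates the first nonzero $\Theta_j$, a contradiction.

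By Baire's theorem, some $w\in\mathcal W$ has $\sigma_t(w)\ne R^is$ for all $t\ne0$ and $i\ge0$. Since $R^{-i}\sigma_t(w)\to0$ as $|t|+i\to\infty$,

$$4a:=\inf\{|R^{-i}\sigma_t(w)-s|:\ t\in\mathbb Z,\ i\ge0,\ (t,i)\ne(0,0)\}\in(0,|s|].\tag{6}$$

This infimum is continuous in $w$, and finitely supported sequences are dense in $\mathcal W$. We may therefore take $w$ supported in $[-D,D]$, with $D$ large enough that $\Theta_1,\dots,\Theta_D$ span $\mathbb R^k$.

*Step 2: the outliers.* Fix $a_1>0$ with $(\|\Theta\|+1)a_1\le a/2$. Choose $a_2\in(0,a)$, and then $\eta\in(0,1/2)$ and $\rho\in(0,1)$, so that the following hold whenever $\|\Theta'-\Theta\|\le\rho$.

(a) Every vector of length at most $2a_2$ equals $\sum_{j\le D}\Theta_j'\xi_j$ for some $\xi$ with $\max_j|\xi_j|\le a_1$.

(b) $\rho\|w\|_\infty\le a_2/2$ and $\rho+\eta\|\Theta'\|\le a_2/2$.

A *word of level $l$* is $R^lw+\zeta$. Here $\zeta$ is uniform on the integer sequences supported in $\{-D,\dots,-1\}$ with entries bounded by $a_1R^l$. Let $W^{(u)}$, $u\in\mathbb Z$, be independent. Each is a word of level $l$ with probability $\pi_l=e^{-l^3}$, for $l\ge l_0$, and is zero otherwise. Put

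$$N_t=\sum_uW^{(u)}_{t-u}.$$

This process is stationary and $2D$-dependent, and has all moments. Also $P(N_0\ne0)\le\delta$ when $l_0$ is large.

*Step 3: the fitted conditional law.* Fix $\Theta'$ and $G$. Let $S_0$ and $S^N$ be the $\Theta'$-summaries of $Z$ and $N$ at time zero. We show that, for all large $l$,

$$P\big(|Z_0-R^l|>\eta R^l\ \big|\ S_0=x\big)\le e^{-l}\quad\text{whenever }|x-R^ls|\le a_2R^l.\tag{7}$$

Let $g$ be the density of $G_0$ and its summary. Then $(Z_0,S_0)$ has the continuous positive density $Eg(y-N_0,x-S^N)$.

We first bound the denominator in (7). By (a), (b) and rounding, some value of $\zeta$ makes a level-$l$ word centred at zero contribute $x+O(1)$ to $S^N$. That word has probability at least $c\pi_lR^{-lD}$. Independently, the other words contribute at most $C$ with probability at least $1/2$. Since $g$ is positive and continuous, the density of $S_0$ at $x$ is at least $c\pi_lR^{-lD}$.

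For the numerator, define

$$B_l=\{|S^N-R^ls|\le2aR^l,\ |N_0-R^l|>\eta R^l/2\}.$$

Outside $B_l$, either $|x-S^N|\ge aR^l$, or $|y-N_0|\ge\eta R^l/2$ for every $y$ with $|y-R^l|>\eta R^l$. The numerator is therefore at most $CP(B_l)+Ce^{-cR^l}$.

Fix $\beta>0$ with $3\beta<\min(a,\eta/2)$. For sufficiently large constants $J$ and $T$, the contributions to $(N_0,S^N)$ satisfy the following bounds.

- Words of level at most $l-J$ contribute at most $CR^{l-J}\le\beta R^l$ in total.
- Words of level in $(l-J,l]$ centred outside $[-T,T]$ contribute at most $CR^l\sum_{j>T-D}|\Theta_j'|\le\beta R^l$.
- Words of level above $l$ have expected absolute contribution at most $C\sum_{i>l}\pi_iR^i$. By Markov's inequality, they contribute more than $\beta R^l$ with probability at most $C\pi_{l+1}$.

The probability that two or more words of level in $(l-J,l]$ are centred in $[-T,T]$ is at most $C\pi_{l-J}^2$.

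Outside these two exceptional events, $(N_0,S^N)$ is within $3\beta R^l$ either of zero or of the contribution of one word. Suppose that word has level $l-i$ and centre $-t$. By the choice of $a_1$ and (b), its summary is within $aR^l$ of $R^{l-i}\sigma_t(w)$.

If there is no such word, or if $(t,i)\ne(0,0)$, then (6) gives $|S^N-R^ls|>2aR^l$. If $(t,i)=(0,0)$, then $|N_0-R^l|\le3\beta R^l$. In either case $B_l$ fails. The probability in (7) is thus at most

$$CR^{lD}\pi_l^{-1}\big(\pi_{l+1}+\pi_{l-J}^2+e^{-cR^l}\big),$$

which is below $e^{-l}$ for large $l$.

*Step 4: escape.* Start the fit at time one from a past satisfying

$$\sum_{j\ge t}|\Theta_j'||\widetilde Z_{t-j}|=o(R^t).\tag{8}$$

Suppose that $|\widetilde Z_i-R^i|\le\eta R^i$ for $1\le i<t$. Then (b) gives $|R^{-t}\widetilde S_t-s|\le a_2/2+o(1)$. For large $t$, (7) shows that the next value obeys the same bound with probability at least $1-e^{-t}$. Any finite initial stretch obeys the bounds with positive probability, because the conditional density is positive. Hence they hold forever with positive probability.

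Bounded pasts satisfy (8). So does almost every past of a stationary process with finite mean, since the left side of (8) then has bounded expectation. A stationary process cannot tend to infinity with positive probability, so no stationary version exists.

If $\Theta'$ has $d$ lags, take a large $t$ and apply Lemma 6 to the open set $\{x:|x_j-R^{t-j}|<\eta R^{t-j},\ j\le d\}$. This proves divergence.

(iii) The optimal orientation $\theta_0$ of $G$ is not recursive, so (ii) applies to it. The vector $\mathbf N=(N_0,\dots,N_{-d})$ is discrete. Its entropy satisfies

$$H(\mathbf N)\le(d+2D+1)H(W^{(0)})\to0\qquad(l_0\to\infty).$$

Conditioning on $\mathbf N$ changes a mutual information by at most $H(\mathbf N)$. Given $\mathbf N$, the quantities $I(Y;X)$ and $I(Y;\theta^TX)$ for $Z$ equal those for $G$. Hence $\sup_\theta|L_Z(\theta)-L_G(\theta)|\le2H(\mathbf N)$.

The density of $(Y,X)$ at $v$ is continuous, positive and at most $Ce^{-c|v|}+CP(|\mathbf N|>|v|/2)$. So (A1) holds. By continuity of $L_G$ and uniqueness of its minimiser, every optimal orientation for $Z$ is within $\rho$ of $\pm\theta_0$ when $l_0$ is large. Its fit diverges by (ii). ■

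**Proof of Theorem 2.** For $Z_t=\sum_j\psi_j\varepsilon_{t-j}$, the index is $\theta^TX=\sum_jc_j\varepsilon_{-j}$, where

$$c_j=\theta_1\psi_{j-1}+\theta_2\psi_{j-2}.$$

We locate the optimal orientations by Lemma 8 and then apply Lemma 7.

*The logistic case.* The standard logistic law has variance $\pi^2/3$ and entropy $2$. The factor in Lemma 8 is therefore

$$\Gamma=\big(2\pi^3/(3e^3)\big)^2<1.06.$$

In units of the innovation variance, the autocovariances of (1) at lags $0,1,2$ are $223,126,165$. The linear prediction error $v(\theta)$ is minimised at $\theta\propto(7308,20919)$, and

$$\min v=223-\frac{291^2}{698}-\frac{39^2}{194}<93.85,$$

$$v(0,1)=223-\frac{165^2}{223}>100.9,\qquad v(1,1)=223-\frac{291^2}{698}>101.6.$$

After whitening $X$, $v$ is an affine function of the squared cosine of the angle to its minimiser. So $\{v\le1.06\min v\}$ is a closed arc of directions. It contains the minimiser and excludes $(0,1)$ and $(1,1)$. Every direction in it, and hence every optimal orientation, is proportional to $(\tau,1)$ with $0<\tau<1$.

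For such a direction,

$$c_1=7\tau,\qquad c_2=c_4=c_6=7+3\tau,\qquad c_3=c_5=c_7=3+7\tau,\qquad c_8=7.$$

Here $\alpha=1$. The minimisers of $\|e\|_1$ subject to $c^Te=1$ are the nonnegative vectors supported on $\{2,4,6\}$ with sum $1/(7+3\tau)$. Since $\psi_2=\psi_4=\psi_6=7$, Lemma 7 applies with $\kappa=7/(7+3\tau)$.

The recursion $z_t=\kappa(\tau z_{t-1}+z_{t-2})$ has positive coefficients whose sum exceeds one. It therefore has a characteristic root greater than one, and the fit diverges.

*The general case.* Let $\alpha'$ be conjugate to $\alpha$. Put $\chi=(1,2,3,4,3,2,1)$ if $\alpha>1$, and $\chi=(2,3,2,1)$ if $\alpha=1$. Form $\psi^{(n)}$ from blocks separated by two zeros. The first block consists of $n$ repetitions of $(1,1,0,-1,-1,0)$. The remaining blocks are as follows.

- If $\alpha<2$, use one copy of $n^a\chi$, where $1/\alpha'<a<1/2$.
- If $\alpha>2$, use $n^2$ copies of $n^{-a}\chi$, where $1/2<a<1/\alpha'$.

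In both cases the first block dominates in the $\ell^2$ norm, while the remaining blocks dominate in the $\ell^{\alpha'}$ norm.

The first two autocorrelations tend to $1/2$ and $-1/2$. Hence $v(\theta)/\mathrm{Var}(Y)$ converges uniformly to a continuous function that vanishes only at the direction $(1,-1)$. The factor $\Gamma$ does not depend on $n$. By Lemma 8, all optimal orientations, suitably rescaled, converge to $(1,-1)$.

For $\alpha>1$, the minimiser in Lemma 7 is unique. The equality case of Hölder's inequality gives

$$\kappa=\frac{\sum_j\psi_j\,\mathrm{sgn}(c_j)|c_j|^{\alpha'-1}}{\sum_j|c_j|^{\alpha'}}.$$

Both sums split over the blocks, and the first block contributes a negligible $O(n)$. For $\chi$ and $\theta=(1,-1)$, we have $c=(0,1,1,1,1,-1,-1,-1,-1)$. Therefore

$$\kappa\to(2+3+4+3-2-1)/8=9/8.$$

For $\alpha=1$, the corresponding vector is $c=(0,2,1,-1,-1,-1)$. Its largest absolute entry is unique, so $\kappa\to3/2$.

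In either case $|\kappa\theta_2|>1$ for large $n$. This is the modulus of the product of the two characteristic roots. Lemma 7 gives divergence. ■

**Proof of Theorem 3.** Let $Q_n$ and $Q$ be the transition kernels of the lag vector under $q_n$ and $q_\theta$. Each $\mu_XQ^i$ has a Lebesgue density, so it is absolutely continuous with respect to $\mu_X$. Telescoping gives, for fixed $t$,

$$\int\|Q_n^t(x,\cdot)-Q^t(x,\cdot)\|_1\,\mu_X(dx)\le\sum_{i<t}\int\|Q_n(x,\cdot)-Q(x,\cdot)\|_1\,\mu_XQ^i(dx)\to0.\tag{9}$$

Suppose that, along a subsequence, the common part $\gamma_n=\omega_n\wedge\mu_X$ has mass at least $b>0$. Fix an integer $J>2/b$. Since the fit diverges, there are times $t_1<\dots<t_J$ and disjoint annuli $B_1,\dots,B_J$ with $\mu_XQ^{t_i}(B_i^c)\le b/2$. Stationarity, (9) and $\gamma_n\le\mu_X$ give

$$\omega_n(B_i)\ge\gamma_nQ_n^{t_i}(B_i)\ge\gamma_nQ^{t_i}(B_i)-o(1)\ge b/2-o(1).$$

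Summing over $i$ gives a total mass above one, a contradiction.

For the last assertion, pass to a subsequence along which the orientations converge. By (2) and continuity of $L$, the limit $\theta$ is optimal and the last term of (2) tends to zero. Pinsker's inequality and Scheffé's lemma then give the hypothesis of the first assertion. ■

**Proof of Theorem 4.** The set $\mathcal M_\theta$ is convex and weakly closed, and contains $\mu$. It is tight, because every coordinate has the marginal density $f_Y$. On this set, $K(\nu|f_Y)$ is the mutual information of $Y$ and $X$, and

$$K(\nu|q_\theta)=K(\nu|f_Y)-I(Y;\theta^TX).$$

The last term is finite and does not depend on $\nu$.

Lemma 9 with $q=f_Y$ gives (i). It also gives $K(\nu|q_\theta^*)\le K(\nu|q_\theta)-\Delta(\theta)$ for every $\nu\in\mathcal M_\theta$ with finite mutual information. At $\nu=\nu_\theta^*$, the whole loss of $q_\theta$ is $\Delta(\theta)$, so no larger improvement is possible there. This proves (ii).

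Finally, $\Delta(\theta)$ is the minimum of $K(\cdot|q_\theta)$ over $\mathcal M_\theta$. It vanishes exactly when some member of $\mathcal M_\theta$ has transition density $q_\theta$. This proves (iii). ■

**Proof of Theorem 5.** (i) The set $\mathcal C$ is convex and weakly closed, and the moment bound makes it tight. Apply Lemma 9 with $q=\widehat q$. The first inequality follows because $\mu$ and $\widehat\nu$ both belong to $\mathcal C$.

(ii) The moment constraint is now automatic. For $p\in L^1(\mathbb R^2)$, define

$$\Phi(p)=\inf\{K(\nu|\widehat q):\ \nu\in\mathcal S,\ \|\nu^{\widehat\theta}-p\|_1\le r\}.$$

This function is convex and nonnegative. It is bounded by $L(\widehat q)$ on a ball around $\widehat p$, so it has a subgradient $\varphi\in L^\infty$ at $\widehat p$.

Any $\nu\in\mathcal S$ with finite $K(\nu|\widehat q)$ is feasible for $p=\widehat p+\nu^{\widehat\theta}-\widehat\nu^{\widehat\theta}$. The subgradient inequality therefore shows that $\widehat\nu$ minimises

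$$K(\nu|\widehat q)-E_\nu\varphi(Y,\widehat\theta^TX)\tag{10}$$

over all of $\mathcal S$.

Consider the operator

$$h\mapsto\int_{\mathbb I}\widehat q(y|\widehat\theta^Tx)\,e^{\varphi(y,\widehat\theta^Tx)}\,h(y,x_1,\dots,x_{d-1})\,dy.$$

Its $d$th power has a kernel bounded away from zero and infinity. By the theorem of Birkhoff (1957), that power has a positive eigenfunction $h$, unique up to scale, with $\log h$ bounded. By uniqueness, $h$ is also an eigenfunction of the operator itself, with eigenvalue $\lambda>0$.

The right side of (5) is thus a transition density $q'$. It satisfies Doeblin's condition in $d$ steps, so it has a stationary law. For $\nu\in\mathcal S$ the two terms in $\log h$ cancel in expectation, and (10) equals $K(\nu|q')-\log\lambda$. Its minimiser must satisfy $K(\widehat\nu|q')=0$, which is (5).

(iii) By (i), it suffices to show that $\liminf K(\widehat\nu|\widehat q)\ge\Delta(\theta)$. Pass to a subsequence along which $\widehat\nu\to\nu$ weakly. Since $p_{\widehat\theta}\to p_\theta$ in $L^1$, we have $\nu\in\mathcal M_\theta$.

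By (2), Pinsker's inequality and the first inequality of (i),

$$\|\widehat\nu_X\otimes\widehat q-\widehat\nu_X\otimes q_{\widehat\theta}\|_1\to0.$$

The map $(\theta,x)\mapsto q_\theta(\cdot|\theta^Tx)$ is continuous in $L^1$. Hence $\widehat\nu_X\otimes\widehat q\to\nu_X\otimes q_\theta$ weakly. Joint lower semicontinuity of relative entropy gives

$$\liminf K(\widehat\nu|\widehat q)\ge K(\nu|q_\theta)\ge\Delta(\theta).$$

(iv) This follows from Lemma 10 and the ergodic theorem. ■

## 6 Appendix B - Technical Lemmas

The first lemma turns escape with positive probability into divergence.

**Lemma 6** *Let $q(y|x)$ be continuous and positive. Suppose that the lag vector tends to infinity with probability at least $1/2$ from every point of a nonempty open set. Then it does so almost surely from every point.*

**Proof.** Let $u(x)$ be the probability of tending to infinity from $x$. The $d$-step density is continuous and positive, so $u$ is bounded away from zero on compact sets. By Lévy's zero-one law, $u(\widetilde X_t)\to0$ almost surely on the event of not tending to infinity. On that event the chain visits some compact set infinitely often. The event is therefore null. ■

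The next lemma describes the fit to a moving average at large values of the index.

**Lemma 7** *Let $Z$ be a nonzero finite moving average of innovations satisfying (A3). Write $Y=\psi^T\varepsilon$ and $\theta^TX=c^T\varepsilon$, where $\varepsilon$ is the finite vector of innovations involved. Suppose that $\psi^Te=\kappa$ for every minimiser $e$ of $\|e\|_\alpha$ subject to $c^Te=1$. If the recursion $z_t=\kappa\sum_j\theta_jz_{t-j}$ has a characteristic root of modulus greater than one, then the fit at $\theta$ diverges.*

**Proof.** Rescale the innovations so that $V(x)\sim|x|^\alpha$. We first show that for every $\eta>0$ there is $b'>0$ such that, for large $r$,

$$\sup_{|u|\le r}P\big(|Y-\kappa u|\ge\eta r\ \big|\ \theta^TX=u\big)\le e^{-b'r}.\tag{11}$$

Put $\tau=u/r$. Conditionally, $v=\varepsilon/r$ has density proportional to $\exp\{-\sum_jV(rv_j)\}$ on the hyperplane $c^Tv=\tau$. Let $e$ be a minimiser and put $m=\|e\|_\alpha^\alpha$.

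On the closed set where $|c^Tv|\le1$ and $|\psi^Tv-\kappa c^Tv|\ge\eta$, the function

$$\frac{\|v\|_\alpha^\alpha-m|c^Tv|^\alpha}{1+\|v\|_\alpha^\alpha}$$

is continuous and positive, and tends to one at infinity. It is therefore at least some $b>0$ on that set. By (A3), uniformly in $v$,

$$\sum_jV(rv_j)=r^\alpha\|v\|_\alpha^\alpha+o(r^\alpha)(1+\|v\|_\alpha^\alpha).$$

The unnormalised mass of the event in (11) is thus at most $C\exp\{-r^\alpha(m|\tau|^\alpha+3b/4)\}$. Integrating over a small ball of fixed radius around $\tau e$ shows that the total mass is at least $C^{-1}\exp\{-r^\alpha(m|\tau|^\alpha+b/2)\}$. This proves (11).

Let $A$ be the companion matrix of the recursion. The fit moves from $x$ to

$$Ax+(Y-\kappa\theta^Tx)(1,0,\dots,0)^T.$$

Decompose $x=x'+x''$ along the invariant subspace of the eigenvalues of maximal modulus and its invariant complement. In suitable norms, $|Ax'|\ge a'|x'|$ and $|Ax''|\le a''|x''|$, with $a'>\max(1,a'')$.

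In the cone $|x''|\le|x'|$, we have $|\theta^Tx|\le C|x'|$. Apply (11) with $r=C|x'|$ and a small $\eta$. Except with probability at most $e^{-b'C|x'|}$, the next state stays in the cone and $|x'|$ grows by at least a fixed factor greater than one. These failure probabilities sum to less than $1/2$ when the initial $|x'|$ is large. Lemma 6 completes the proof. ■

The following comparison with linear prediction is uniform over moving averages.

**Lemma 8** *Let $Z$ be a nonzero finite moving average of innovations satisfying (A3), with innovation variance $\sigma^2$ and differential entropy $h(\varepsilon_0)$. Put*

$$v(\theta)=\mathrm{Var}(Y)-\frac{\mathrm{Cov}(Y,\theta^TX)^2}{\mathrm{Var}(\theta^TX)},\qquad\Gamma=\big(2\pi e\,\sigma^2e^{-2h(\varepsilon_0)}\big)^2.$$

*Every optimal orientation satisfies $v(\theta)\le\Gamma\min v$.*

**Proof.** Zamir and Feder (1993) show that $h(B\varepsilon)\ge h(B\varepsilon')$ whenever $B$ has full row rank, $\varepsilon$ has independent coordinates, and $\varepsilon'$ has independent Gaussian coordinates with the same entropies. The pair $(Y,\theta^TX)$ is a rank-two linear image of the innovations. Its entropy is therefore at least that of a Gaussian pair with the same covariance, minus $\frac12\log\Gamma$.

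The Gaussian upper bounds for the entropies of $\theta^TX$ and of the linear prediction error now give

$$\tfrac12\log\{2\pi e\,v(\theta)/\Gamma\}\le h(Y|\theta^TX)\le\tfrac12\log\{2\pi e\,v(\theta)\}.$$

Optimal orientations minimise the middle term. ■

The next lemma is the projection inequality. The point needing care is that the minimiser could, a priori, avoid states that the true process visits.

**Lemma 9** *Let (A2) hold, and let $x\mapsto q(\cdot|x)$ be continuous in $L^1$. Let $\mathcal C\subset\mathcal S$ be convex and weakly compact, with $\mu\in\mathcal C$ and $K(\mu|q)<\infty$. Then $K(\cdot|q)$ has a unique minimiser $\nu^*$ on $\mathcal C$. Its transition density $q^*$ has a positive version, whose chain converges in total variation from every state. For all $\nu\in\mathcal C$ with $K(\nu|q)<\infty$,*

$$K(\nu|q)\ge K(\nu|q^*)+K(\nu^*|q).\tag{12}$$

**Proof.** The map $\nu\mapsto\nu_X\otimes q$ is affine and weakly continuous. So $K(\cdot|q)$ is convex and lower semicontinuous, and a minimiser exists. Any $\nu\in\mathcal S$ with finite $K(\nu|q)$ has a transition density $q_\nu$. Running its stationary chain for $d$ steps shows that $\nu_X$ has a density too.

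Let $q_t$ be the transition density of $\nu_t=(1-t)\nu^*+t\nu$, for $0<t<1$. By convexity, $\log(q_t/q)$ is integrable under $\nu_t$, and hence under both components. Therefore

$$(1-t)K(\nu^*|q)+tK(\nu|q)=K(\nu_t|q)+(1-t)K(\nu^*|q_t)+tK(\nu|q_t).$$

Since $K(\nu_t|q)\ge K(\nu^*|q)$, we obtain $K(\nu|q)-K(\nu^*|q)\ge K(\nu|q_t)$.

Let $B$ be the set where the density of $\nu_X^*$ is positive. For $x\in B$, $q_t(\cdot|x)\to q^*(\cdot|x)$ in $L^1$ as $t\to0$. Lower semicontinuity and Fatou's lemma give

$$K(\nu|q)-K(\nu^*|q)\ge\int_B\mathrm{KL}\big(q_\nu(\cdot|x)\,\|\,q^*(\cdot|x)\big)\,\nu_X(dx).\tag{13}$$

Take $\nu=\mu$. The left side is finite and $\mu$ has a positive density. So $q^*(\cdot|x)$ is positive almost everywhere for almost every $x\in B$. The stationary chain of $\nu^*$ almost surely visits only such states. By induction on $j$, the law of its initial state and next $j$ values is equivalent to Lebesgue measure on $B\times\mathbb I^j$. Taking $j=d$ and using stationarity shows that $B$ has full measure in $\mathbb I^d$. Thus (13) is (12).

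Choose $q^*$ positive everywhere. Its chain is irreducible and aperiodic, and has an invariant probability. Such a chain converges in total variation from almost every state (Roberts and Rosenthal 2004, Theorem 4). Here it does so from every state, since its law after $d$ steps has a density.

By (12), any other minimiser has the same transition density. It therefore has the same invariant law, and equals $\nu^*$. ■

We finish with a standard bound for the bivariate kernel estimate.

**Lemma 10** *Let (A1) and (A4) hold. Let $\widehat p_\theta$ be the kernel estimate of $p_\theta$ with bandwidth $b=n^{-1/6}$ and a symmetric, nonnegative, Lipschitz, compactly supported kernel. For every $\epsilon>0$,*

$$P\Big(\sup_\theta\|\widehat p_\theta-p_\theta\|_1\le n^{-1/3+\epsilon}\Big)\to1.$$

**Proof.** For centred, uniformly bounded, stationary variables $\xi_t$ with geometric strong mixing, Theorem 2 of Merlevède, Peligrad and Rio (2009) gives

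$$P\Big(\Big|\sum_{t\le n}\xi_t\Big|\ge x\Big)\le\exp\Big\{-\frac{cx^2}{nv^2+1+x\log^2n}\Big\},\qquad v^2=\sum_{j\in\mathbb Z}|\mathrm{Cov}(\xi_0,\xi_j)|.$$

For the centred, unnormalised kernel terms, $|\mathrm{Cov}(\xi_0,\xi_j)|\le C\min(b^2,e^{-c|j|})$. Hence $v^2\le Cb^2\log n$.

Take $x=\sqrt n\,b\log^2n$, and use a union bound over a polynomially fine grid of $\theta$ and of $|y|,|u|\le n^{\epsilon/3}$. The kernel is Lipschitz and the bias is $O(b^2)$. So, with probability tending to one, the error on that square is $O(n^{-1/3}\log^2n)$, uniformly in $\theta$.

By (A1), the mass of $p_\theta$ outside the square is $O(1/n)$. The result follows from $\|\widehat p_\theta-p_\theta\|_1=2\int(p_\theta-\widehat p_\theta)_+$. ■

## References

[1] Birkhoff, G. (1957). Extensions of Jentzsch's theorem. Transactions of the American Mathematical Society, 85, 219-227.

[2] Brockwell, P.J., Dahlhaus, R., Trindade, A.A. (2005). Modified Burg algorithms for multivariate subset autoregression. Statistica Sinica, 15, 197-213.

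[3] Brockwell, P.J., Davis, R.A. (1991). Time Series: Theory and Methods, 2nd ed. Springer, New York.

[4] Brunick, G., Shreve, S. (2013). Mimicking an Itô process by a solution of a stochastic differential equation. Annals of Applied Probability, 23, 1584-1628.

[5] Choi, B.S., Cover, T.M. (1984). An information-theoretic proof of Burg's maximum entropy spectrum. Proceedings of the IEEE, 72, 1094-1096.

[6] Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. Annals of Probability, 3, 146-158.

[7] Csiszár, I., Cover, T.M., Choi, B.S. (1987). Conditional limit theorems under Markov conditioning. IEEE Transactions on Information Theory, 33, 788-801.

[8] Fan, J., Peng, L., Yao, Q., Zhang, W. (2009). Approximating conditional density functions using dimension reduction. Acta Mathematicae Applicatae Sinica, 25, 445-456.

[9] Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. Probability Theory and Related Fields, 71, 501-516.

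[10] Hall, P., Yao, Q. (2005). Approximating conditional distribution functions using dimension reduction. Annals of Statistics, 33, 1404-1421.

[11] Jiang, T., Zhang, H., Li, Y., Cai, S. (2026). Square-root error amplification in proper autoregressive learning. arXiv:2611.40738.

[12] Knockaert, L. (1992). Stability of linear predictors and numerical range of shift operators in normed spaces. IEEE Transactions on Information Theory, 38, 1483-1486.

[13] Merlevède, F., Peligrad, M., Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In High Dimensional Probability V, 273-292. Institute of Mathematical Statistics.

[14] Park, J.-H., Sriram, T.N., Yin, X. (2010). Dimension reduction in time series. Statistica Sinica, 20, 747-770.

[15] Roberts, G.O., Rosenthal, J.S. (2004). General state space Markov chains and MCMC algorithms. Probability Surveys, 1, 20-71.

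[16] Rosemarin, R. (2012). Semiparametric estimation of single-index conditional densities for dependent data. Draft, revised March 21, 2012.

[17] Topsøe, F. (1979). Information-theoretical optimization techniques. Kybernetika, 15, 8-27.

[18] Tsur, D., Goldfeld, Z., Greenewald, K. (2023). Max-sliced mutual information. arXiv:2309.16200.

[19] Zamir, R., Feder, M. (1993). A generalization of the entropy power inequality with applications. IEEE Transactions on Information Theory, 39, 1723-1728.
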